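\documentclass[10pt]{article}
\usepackage{latexsym,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Exact ground states and Gibbs sampling in subexponential time
for dilute Gaussian spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Viana-Bray spin glass with Gaussian couplings and no
external field can be solved in subexponential time at every fixed
connectivity. For every $\delta>0$, a randomized algorithm using
$O(e^{\delta N})$ real operations finds an exact ground state with
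probability tending to one. At any fixed positive temperature, the
same cost suffices, for a typical sample, to compute the partition
function within a factor $1+o(1)$ and to sample the Gibbs measure
within $o(1)$ in total variation. The results also hold on random
regular graphs of degree three or of even degree. We construct a local
procedure that nearly attains the free energy, using an inequality for
multi-overlaps. We then show, by gauge symmetry and convexity, that
repeating it on slightly perturbed couplings reaches the true
equilibrium states. Together with results of Montanari and Lopatto,
this second step also gives the exact ground state of the zero field
Sherrington-Kirkpatrick model in time $O(e^{\delta N})$.
\end{abstract}


\section{Introduction}

Dilute spin glasses are both mean field models of finite connectivity
and random instances of hard optimization problems. Barra and De
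Sanctis \cite{bds} studied the Viana-Bray (VB) model \cite{vb} through
gauge symmetry, the additivity of Poisson cavity fields, and the
expansion of a bond in even multi-overlaps. From stability under small
random perturbations they derived constraints on the averaged law of
the multi-overlaps, with optimization problems as an intended
application. The averaged theory has since advanced considerably. In
particular the M\'ezard-Parisi functional \cite{mp}, an upper bound on
the pressure by \cite{fl,pt}, is now known to give its exact value
\cite{oai,pan}.

Here we consider a single sample. We ask how long it takes to find its
ground state, or to draw replicas from its Gibbs measure and so obtain
its own multi-overlap distribution. Up to the percolation threshold,
exact optimization takes linear expected time \cite{ss1}. Above it,
the exact algorithms known to us need time $e^{cN}$, see for instance
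\cite{ss2}. Much more is known about approximation. Algorithms that
follow the tree of states were found by Subag \cite{subag} for
spherical models and by Montanari \cite{mon} for the
Sherrington-Kirkpatrick (SK) model. They assume that the overlap
distribution has no gap, which Lopatto \cite{lop} has proved for the
SK model. Versions for sparse graphs exist in the limit of large
degree \cite{ems1,chm}. These algorithms lose $\varepsilon N$ in
energy, and do not tell which of the many distant low valleys contains
the minimum. Moreover, disorder chaos prevents stable algorithms from
sampling the SK model at low temperature \cite{ems2}.

We show that, for Gaussian couplings and zero field, neither problem
requires exponential time. The ground state algorithm is simple: add a
little noise to the couplings, run an approximation algorithm, repeat
$e^{\delta N}$ times, and keep the best output. It works because the
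couplings for which a given configuration is nearly optimal form a
convex set, and gauge symmetry makes all these sets congruent.
Concentration of measure inside such a set leaves no room for a family
of low states that the approximation algorithm always misses.

This argument needs an approximation algorithm at fixed connectivity,
and most of the paper is spent constructing one, with no hypothesis on
the overlaps. Several earlier ideas enter. The concentration argument
is Maurey's \cite{maurey}. Our inequality for the fourth derivative of
the cavity functional is related to the convexity used for centered
Ising spins by Chen, Issa and Mourrat \cite{cim}. We also adapt the
pinning argument of \cite{pin}, the potential method for density
evolution \cite{yjnp}, and the dynamic cavity method \cite{km}. For
the dilute models, the only results we take from spin glass theory are
the replica bound and the cascade representation of its terms.

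Section \ref{model} fixes the notation. Section \ref{exact} states the
main theorem and deduces it from a theorem on local rules. Section
\ref{cavity} sets up the cavity functional and proves the fourth order
inequality. In section \ref{jumps} we find a solution of a delayed
cavity equation that has only small steps, and in section \ref{rules}
we turn it into a local rule. After some concluding remarks, two
appendices give the routine estimates.


\section{Model and notation}\label{model}

There are $N$ sites and $M$ bonds, forming one of two random graphs.
\begin{itemize}
\item The VB graph of connectivity $\alpha>0$. Here $M$ is Poisson of
mean $\alpha N$, and the endpoints of the bonds are independent and
uniform.
\item The $d$-regular configuration model, with $d=3$ or $d\geq4$
even. Here we put $\alpha=d/2$.
\end{itemize}
Both converge locally, in probability, to a Galton-Watson tree. We
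write $d$ for the degree of a site of this tree, and $d_*$ for the
number of further bonds at one end of a given bond. In the first case
both are Poisson of mean $2\alpha$. In the second $d_*=d-1$.

The couplings $J_e$ are independent copies of a symmetric variable.
For $\sigma\in\{-1,1\}^N$ and a bond $e=\{i,j\}$ let
$\sigma_e=\sigma_i\sigma_j$. The Hamiltonian, partition function and
Gibbs measure are
$$
H(\sigma)=-\sum_e J_e\sigma_e\ ,\qquad
Z=\sum_\sigma e^{-\beta H(\sigma)}\ ,\qquad
\omega_J(\sigma)=\frac{e^{-\beta H(\sigma)}}{Z}\ .
$$
The gauge transformation $J_e\to J_e\tau_e$,
$\sigma_i\to\sigma_i\tau_i$ preserves $H$ and the law of the
couplings. Relative entropy is denoted by $\KL$. Running times count
operations on real numbers, including exponentials and uniform or
Gaussian draws.

\begin{definition}
A {\bf local rule} attaches independent seeds $\xi$ to the sites and
to the ends of the bonds. The seed of site $i$ includes a time
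$U_i\in\{1,\ldots,n\}$, and the spins are drawn in the order of their
times. The probability that $\sigma_i=1$ is a fixed function of the
ball of radius $R$ around $i$, marked with its couplings, its seeds,
and the spins with $U_j<U_i$. The numbers $n,R$ do not depend on $N$.
The rule is {\bf finite} if this function reads a bounded number of
binary digits and equals $1/2$ on balls above a fixed size.
\end{definition}

For given $J$ and $\xi$, a rule defines a probability measure
$\pi_{J,\xi}$ on configurations, and $\pi_{J,\xi}(\sigma)$ is a
product of $N$ explicit factors. For a finite rule this measure can be
sampled and evaluated in linear time.


\section{Exact solutions from perturbed couplings}\label{exact}

Our main result is the following.

\begin{theorem}\label{main}
Consider either graph of section \ref{model}, with standard Gaussian
couplings, and let $\delta>0$.
\begin{enumerate}
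\item There is a randomized algorithm, running in time
$O(e^{\delta N})$, whose output minimizes $H$ with probability tending
to one.
\item For every $0<\beta<\infty$ there is a randomized algorithm,
running in time $O(e^{\delta N})$, that outputs a number $\hat Z$ and
a configuration. If $\hat\omega$ is the law of this configuration
given the graph and the couplings, then in probability
$$
\hat Z/Z\to1\ ,\qquad \|\hat\omega-\omega_J\|_{\rm TV}\to0\ .
$$
\end{enumerate}
\end{theorem}

Independent runs of the second algorithm give any fixed number of
replicas, and hence the multi-overlaps of the sample. The proof has
two ingredients. The first is established in sections
\ref{cavity}--\ref{rules}.

\begin{theorem}\label{local}
Consider either graph of section \ref{model}, with symmetric
integrable couplings. For $0<\beta<\infty$ and $\varepsilon>0$ there
is a finite local rule such that, with probability tending to one over
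the graph,
$$
\E_{J,\xi}\,\KL(\pi_{J,\xi}\|\omega_J)\leq\varepsilon N\ .
$$
\end{theorem}

The second concerns the standard Gaussian measure $\gamma$ on
$\mathbb{R}^M$. For $0<\eta<1$ let
$$
Pu(J)=\int u\big(\sqrt{1-\eta^2}\,J+\eta z\big)\,\gamma(dz)\ .
$$
This operator is self-adjoint in $L^2(\gamma)$. Its square has the
same form, with noise variance at least $\eta^2$. A draw from the
kernel $P^2$ started at $J$ will be called a {\sl noisy copy} of $J$.

\begin{lemma}\label{boost}
Let $S$ be closed and convex, and let $S'$ be a Borel set with
$P1_{S'}\geq1/2$ on $S$. Suppose that $0\leq u\leq1_S$ and
$$
\gamma(u)\geq e^{-a}\gamma(S)>0\ ,\qquad
\gamma(u)\geq e^{-b}\gamma(S')\ .
$$
Then, for every $\lambda>0$, we have
$$
P^2u\geq\frac1{64}\exp\Big(-2b-\frac{4(a+\lambda)}{\eta^2}\Big)
$$
on $S$, outside a subset of measure at most $2e^{-\lambda}\gamma(S)$.
\end{lemma}
\textbf{Proof}. Let $A=S\cap\{P^2u\geq e^{-b}/8\}$ and
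$u'=u1_{S\setminus A}$. By self-adjointness and the Cauchy-Schwarz
inequality,
$$
\tfrac14\gamma(u')^2\leq\gamma(1_{S'}Pu')^2
\leq\gamma(S')\,\gamma(u'P^2u')
\leq\tfrac18e^{-b}\gamma(S')\,\gamma(u')\ .
$$
Hence $\gamma(u')\leq\gamma(u)/2$, and so
$\gamma(A)\geq e^{-a}\gamma(S)/2$.

Let $B$ consist of the points of $S$ at distance at least $r$ from
$A$. Midpoints of $A$ and $B$ lie in $S$, and the Gaussian density
satisfies
$\varphi(\frac{x+y}2)^2=\varphi(x)\varphi(y)e^{|x-y|^2/4}$. The
Pr\'ekopa-Leindler inequality therefore gives
$\gamma(A)\gamma(B)\leq e^{-r^2/4}\gamma(S)^2$. With
$r^2=4(a+\lambda)$ we get $\gamma(B)\leq2e^{-\lambda}\gamma(S)$.

Finally, let $J'\in A$ and $|J-J'|<r$. The likelihood ratio between
noisy copies of $J'$ and of $J$ has second moment at most
$e^{r^2/\eta^2}$. Since $u^2\leq u$, this gives
$(P^2u(J'))^2\leq e^{r^2/\eta^2}P^2u(J)$. $\Box$

\medskip
It is important that only $a$, and not $b$, is divided by $\eta^2$. In
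the applications $b$ is controlled by the noise, while $a$ can be made
as small as we wish after the noise has been chosen.

In the next two proofs we fix a graph with $M\leq2\alpha N$ on which
the conclusion of Theorem \ref{local} holds. We add a uniform
$\tau\in\{-1,1\}^N$ to the seeds, run the rule on $(J_e\tau_e)$, and
multiply its output by $\tau$. This leaves its performance unchanged
and makes it gauge covariant in law.

\medskip\noindent
\textbf{Proof of Theorem \ref{main}, part 1}. Put
$\psi(\sigma)=(\sigma_e)_e$. Then $H=-J\cdot\psi$, and
$|\psi|^2\leq CN$ does not depend on $\sigma$. Identify configurations
with the same $\psi$, and let $\mathcal N\leq2^N$ be the number of
classes. For a fixed $\sigma$ define the convex sets
$$
S_t=\{J:\ H(\sigma)\leq\min H+tN\}\ .
$$
The minimizing class is almost surely unique, so gauge symmetry gives
$\gamma(S_0)=1/\mathcal N$. We claim that, for small $t$,
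\begin{equation}\label{count}
\mathcal N\gamma(S_t)\leq e^{r(t)N}\ ,
\end{equation}
where $r$ is increasing, independent of $N$, and tends to zero with
$t$.

Indeed, let $J\in S_t$ and $v=\sqrt t\,\psi(\sigma)$, and let
$\sigma'$ be a ground state for $J+v$. Then
$v\cdot(\psi(\sigma)-\psi(\sigma'))\leq tN$, that is,
\begin{equation}\label{ball}
|\psi(\sigma)-\psi(\sigma')|^2\leq2\sqrt t\,N\ .
\end{equation}
So the two vectors differ on at most $\sqrt tN/2$ bonds. This leaves
at most $e^{r_1(t)N}$ classes $\sigma'$, with $r_1(t)\to0$, and hence
$\gamma(S_t+v)\leq e^{r_1(t)N}/\mathcal N$. H\"older's inequality,
applied to the density of a shifted Gaussian, gives
$$
\gamma(S_t)\leq\gamma(S_t+v)^{1-\sqrt t}\,e^{|v|^2/(2\sqrt t)}\ ,
$$
and (\ref{count}) follows.

For any measure $\pi$ we have
$\KL(\pi\|\omega_J)\geq\beta(\pi(H)-\min H)-N\ln2$. Thus for every
$t>0$, Theorem \ref{local} with large $\beta$ supplies an algorithm
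whose output is within $tN$ of the minimum with probability at least
$1/2$. Let $u(J)$ be $1_{S_t}(J)$ times the probability that it
outputs the class of $\sigma$ on input $J$. By gauge covariance
$\gamma(u)$ is the same for all classes, so
$\mathcal N\gamma(u)\geq1/2$.

For standard Gaussian $z$ we have
$\E\max_\sigma|z\cdot\psi(\sigma)|\leq CN$. Therefore Lemma
\ref{boost} applies, for a suitable $C$, with $S=S_t$,
$S'=S_{t+C\eta}$ and
$$
a=r(t)N+1\ ,\qquad b=r(t+C\eta)N+1\ ,\qquad\lambda=(r(t)+t)N\ .
$$
Choose first $\eta$ and then $t$ so small that its lower bound exceeds
$e^{-\delta N}$ for large $N$. Call a class bad if it is within $tN$
of the minimum but is output, on a noisy copy of $J$, with probability
less than $e^{-\delta N}$. The expected number of bad classes is at
most $2e^{-\lambda}\mathcal N\gamma(S_t)\leq2e^{-tN}$.

Run the algorithm on $\lceil e^{2\delta N}\rceil$ independent noisy
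copies, and keep the output with the lowest original energy. With
probability tending to one it is a ground state. As $\delta$ is
arbitrary, this proves the claim. $\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{main}, part 2}. The function
$f(J,\sigma)=-\ln\omega_J(\sigma)$ is non-negative, and it is convex
and $2\beta\sqrt M$-Lipschitz in $J$. Under the joint law
$\gamma(dJ)\omega_J(\sigma)$, the conditional law of $J$ given
$\sigma$ is proportional to $e^{-f}\gamma$. Such a law has Gaussian
concentration for Lipschitz functions \cite{maurey,ledoux}. The
conditional mean $s$ of $f$ does not depend on $\sigma$, by gauge
symmetry. Hence, with $c=c(\alpha,\beta)>0$,
\begin{equation}\label{typical}
\E\,\omega_J(|f-s|>tN)\leq2e^{-ct^2N}\ .
\end{equation}

Take the rule of Theorem \ref{local} with small $\varepsilon$, and put
$t=\varepsilon^{1/3}$. Draw $\sigma$ from $\pi=\pi_{J,\xi}$ instead of
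$\omega_J$. By (\ref{typical}) and the entropy inequality, the event
$|f-s|>tN$ now has probability at most
$(\varepsilon N+\ln2)/(ct^2N-\ln2)\leq1/4$. Also
$|\ln(\pi(\sigma)/\omega_J(\sigma))|$ has mean at most
$\varepsilon N+1$, so it exceeds $tN$ with probability at most $1/4$.
Outside these two events $\pi(\sigma)$ lies between $e^{-s-2tN}$ and
$e^{-s+2tN}$. For fixed $\sigma$ set
$$
S=\{J:f\leq s+tN\}\ ,\qquad
u(J)=1_S(J)\,\PP_\xi\big(\pi_{J,\xi}(\sigma)\geq e^{-s-2tN}\big)\ .
$$
Gauge covariance then gives $2^N\gamma(u)\geq\frac12e^{s-2tN}$.

By convexity $f(\sqrt{1-\eta^2}J,\sigma)\leq f(J,\sigma)+\eta N$.
Adding $\eta z$ changes $f$ by at most
$2\beta\eta\max|z\cdot\psi|$. We may therefore take
$S'=\{f\leq s+tN+C\eta N\}$. At most $e^x$ configurations can have
$f\leq x$, so
$$
2^N\gamma(S)\leq e^{s+tN}\ ,\qquad
2^N\gamma(S')\leq e^{s+tN+C\eta N}\ .
$$
Apply Lemma \ref{boost} with $a=4tN$, $b=(4t+C\eta)N$ and
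$\lambda=3tN$. Choose $\eta$ and then $\varepsilon$ so that its bound
exceeds $e^{-\delta N}$ and $4t<\delta$. The expected number of
exceptional configurations is at most $2e^{s-2tN}$. Those with
$|f-s|\leq tN$ have expected Gibbs mass at most $2e^{-tN}$, and the
others are covered by (\ref{typical}). So, outside a set of expected
Gibbs mass $o(1)$, a noisy copy and fresh seeds give
$\pi(\sigma)\geq e^{-3tN}\omega_J(\sigma)$ with probability at least
$e^{-\delta N}$.

Let $\bar\pi$ be the average of $\lceil e^{2\delta N}\rceil$
independent such measures. Then
$$
\E\,\omega_J(B)\to0\ ,\qquad
B=\{\sigma:\ \omega_J(\sigma)>e^{3\delta N}\bar\pi(\sigma)\}\ .
$$
Draw $\lceil e^{4\delta N}\rceil$ configurations from $\bar\pi$, and
give them the weights $e^{-\beta H}/\bar\pi$. Output the average
weight $\hat Z$, and one of the configurations, chosen in proportion
to its weight. This takes time $O(Ne^{6\delta N})$.

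Given $J$ and $\bar\pi$, the contribution of $B^c$ to $\hat Z/Z$ has
mean $1-\omega_J(B)$ and variance at most $e^{-\delta N}$. The
contribution of $B$ has mean at most $\omega_J(B)$. Hence
$\hat Z/Z\to1$ in $L^1$. Normalizing the weighted empirical measure by
$Z$ instead of $\hat Z$ changes it by at most $|\hat Z/Z-1|$, and its
mean is then $\omega_J$ restricted to the support of $\bar\pi$. This
gives the statement on total variation. $\Box$

\medskip
The first proof also applies to the SK model, where
$\psi(\sigma)=N^{-1/2}(\sigma_i\sigma_j)_{i<j}$. Montanari \cite{mon}
gives, for every $t>0$, a polynomial time algorithm that comes within
$tN$ of the minimum with probability tending to one. His hypothesis is
that, for all large $\beta$, the support of the Parisi measure is an
interval $[0,q_\beta]$. This is proved in \cite{lop}.

\begin{corollary}
For every $\delta>0$, an exact ground state of the Gaussian SK model
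in zero field can be found in time $O(e^{\delta N})$, with probability
tending to one.
\end{corollary}
\textbf{Proof}. Now (\ref{ball}) forces $\sigma'$ to be within Hamming
distance $\sqrt tN$ of $\sigma$ or of $-\sigma$, so (\ref{count})
holds. The rest of the proof of part 1 is unchanged, with Montanari's
algorithm run in a random gauge. $\Box$


\section{Cavity approach and hierarchical multi-overlaps}\label{cavity}

We turn to Theorem \ref{local}. Setting a coupling $J_e$ to zero
changes $\KL(\pi\|\omega_J)$ by at most $2\beta|J_e|$, so we may
assume that the couplings are bounded. From now on $J$ denotes a
single coupling, and constants $C$ depend only on $\alpha$, $\beta$
and its law.

Fix a large integer $n$ and the Parisi parameters $m_\ell=\ell/n$. Let
$\F_0\subset\cdots\subset\F_n$ be a filtration, and let $X$ be
$\F_n$-measurable, with $|X|\leq D$ for some $\F_0$-measurable $D$. In
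all our uses $D$ has exponential moments of every order. Define
$$
X_n=X\ ,\qquad
X_{\ell-1}=\frac1{m_\ell}\ln\E\big(e^{m_\ell X_\ell}\,|\,\F_{\ell-1}\big)\ ,
\qquad[X]=\E X_0\ .
$$
The {\sl tilt by $X$} is the probability measure with density
\begin{equation}\label{tilt}
W=\exp\sum_{\ell=1}^nm_\ell(X_\ell-X_{\ell-1})
=\exp\Big(X-\frac1n\sum_{\ell=0}^{n-1}X_\ell\Big)\ .
\end{equation}
It preserves the law on $\F_0$, and $|\ln W|\leq2D$. A superscript $X$
indicates that this measure is used. By backward induction, tilting by
$X$ and then by $Y$ is the same as tilting by $X+Y$, and
\begin{equation}\label{compose}
[X+Y]=[X]+[Y]^X\ .
\end{equation}
Moreover
\begin{equation}\label{entropy}
[X]=\E^XX-\sum_{\ell=1}^n\frac{\mathcal K_\ell}{m_\ell}\ ,
\end{equation}
where $\mathcal K_\ell=m_\ell\E^X(X_\ell-X_{\ell-1})$ is the mean
relative entropy of step $\ell$. The next facts are proved in Appendix
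\ref{appA}.

\begin{lemma}\label{calculus}
Let $\F,\F'$ be filtrations with $\F_n=\F'_n$.
\begin{enumerate}
\item[(a)] Suppose $D$ is constant and
$\F_{\ell-u}\subset\F'_\ell\subset\F_\ell$ for all $\ell$, where
negative indices give the trivial $\sigma$-field. Then the two values
of $[X]$ differ by at most $C_Du/n$.
\item[(b)] Suppose the filtrations differ only at $u$ consecutive
levels among $1,\ldots,n-1$. Then the two values of $X_0$, and those
of $\ln W$, differ by at most $(2D+D^2)u/n$.
\item[(c)] If $Q,Q'$ have log-densities bounded by $D$ with respect to
$Q_0$, then $\KL(Q\|Q')$ and $\Var_{Q_0}\ln(dQ/dQ')$ agree within a
factor $C_D$.
\item[(d)] Reweight a product of two measures by $e^{mY}$, where
$|Y|\leq D$ and $0<m\leq1$. The mutual information of the coordinates
is then within a factor $C_D$ of $m^2\E\tilde Y^2$, where $\tilde Y$
is $Y$ centered in both coordinates under the product measure.
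\end{enumerate}
\end{lemma}

\begin{definition}
A {\bf message} is an $\F_n$-measurable spin $x=\pm1$ on a filtered
probability space. Its {\bf states} are $a_n=x$ and, recursively, the
conditional law $a_{\ell-1}$ of $a_\ell$ given $\F_{\ell-1}$. Its
{\bf law} $\nu$ is the law of $a_0$.
\end{definition}

The states form a Markov chain, in which each state is drawn from the
previous one. With the iterated weak topologies the state spaces are
compact, and the laws form a compact convex set. Independent messages
always carry the product filtration. The quantities defined below are
multilinear in the laws of the messages, and we extend them to signed
measures.

\subsection{The bond term}

For independent messages take $X=\beta Jxx'$, with $J$ known at level
$0$. Let $X(a_t,a'_{t'})$ be the value of $X_0$ for two messages that
are deterministic up to levels $t$ and $t'$, where they have the given
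states. In particular $X_\ell=X(a_\ell,a'_\ell)$.

Draw leaves independently from the Ruelle cascade with parameters
$m_1,\ldots,m_{n-1}$, and let $\T$ record their ancestry. Attach a
replica of the message to each draw. Replicas with a common ancestor
at depth $\ell$ share their states up to level $\ell$, and they evolve
independently after separating. The last step is independent for each
replica. Let
$$
\Phi_t(r,\T)=\E(x^1\cdots x^r)\ ,
$$
computed when all replicas are given the same state $a_t$ at level
$t$. The multi-overlaps of the structure are
$q_r(\nu,\T)=\E\Phi_0(r,\T)$.

By \cite[Proposition 2]{pt}, $X_0$ is the expected logarithm of the
cascade average of $e^{X_{n-1}}$. Put $\theta=\tanh\beta J$ and expand
the logarithm, as in \cite{bds}. This gives
\begin{equation}\label{bond}
X(a_t,a'_{t'})=\ln\cosh\beta J-B_J(\Phi_t,\Phi'_{t'})\ ,\quad
B_J(\phi,\phi')=\sum_{r\geq1}\frac{(-\theta)^r}r\,
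\E_\T\,\phi(r,\T)\phi'(r,\T)\ .
\end{equation}
Averaging, we obtain
$[\beta Jxx']=\E\ln\cosh\beta J-\langle\nu,\nu'\rangle$, with the
positive semi-definite form
\begin{equation}\label{form}
\langle\nu,\nu'\rangle=\sum_{r\ \rm even}\frac{\E\theta^r}r\,
\E_\T\,q_r(\nu,\T)\,q_r(\nu',\T)\ .
\end{equation}

We need two measures of how much a message reveals between levels
$t\leq t'$. Let $\bar\theta=\sup|\theta|<1$ and
$\|\phi\|^2=\sum_r r^{-1}\bar\theta^r\,\E_\T\phi(r,\T)^2$. Put
$\Delta=\Phi_{t'}-\E(\Phi_{t'}|\F_t)$, let $\Delta'$ be an independent
copy, and define
$$
v(t,t')=\E\|\Phi_{t'}-\Phi_t\|^2\ ,\qquad
w(t,t')=\big(\E B_J(\Delta,\Delta')^2\big)^{1/2}\ .
$$

\begin{lemma}\label{variation}
For any message and any intervals $[t_i,t'_i]\subset[0,n-1]$ with
disjoint interiors, $\sum_iv(t_i,t'_i)\leq C$. Moreover $w\leq v$, and
$$
\E B_J(\Delta,\phi)^2\leq w(t,t')\,\E\|\phi\|^2
$$
whenever $J,\Delta,\phi$ are independent.
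\end{lemma}
The proof is in Appendix \ref{appA}.

\subsection{The site term}

A site has independent incoming messages $x_1,\ldots,x_d$ of law
$\nu$, couplings $J_1,\ldots,J_d$, and its own uniform spin $\sigma$.
This spin enters the filtration at a random level
$U\in\{1,\ldots,n\}$. The degree, the couplings and $U$ are known at
level $0$. Set
$$
\Psi(\nu)=\Big[\beta\sigma\sum_{i=1}^dJ_ix_i\Big]\ ,\qquad
\mathcal P(\nu)=\ln2+\Psi(\nu)-\alpha[\beta Jxx']\ ,
$$
where $x,x'$ both have law $\nu$. For $U=n$ this is the
M\'ezard-Parisi functional. The replica bound says that, in this case,
\begin{equation}\label{replica}
\limsup_{N\to\infty}\frac1N\E\ln Z\leq\mathcal P(\nu)
\qquad\mbox{for all }n\mbox{ and }\nu\ .
\end{equation}
It is \cite[Theorem 4]{pt} for the VB graph and \cite[Theorem 3]{lo}
for regular graphs. There $|\E(x|\F_{n-1})|<1$, and the general case
follows by continuity.

Now replace $d$ by $d_*$ and tilt by $\beta\sigma\sum J_ix_i$. Then
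$\sigma$ is itself a message, whose law we call $T\nu$. This is the
cavity map. It is continuous, because by backward induction the
outgoing states depend continuously on the incoming ones. Put
$$
\G(\nu)=\frac12\langle\nu,\nu\rangle+\frac{\Psi(\nu)}{2\alpha}\ .
$$
For a signed measure $\chi$ of total mass zero, (\ref{compose}) gives
\begin{equation}\label{gradient}
\Psi'(\nu)\chi=-2\alpha\langle T\nu,\chi\rangle\ ,\qquad
\G'(\nu)\chi=\langle\nu-T\nu,\chi\rangle\ .
\end{equation}
It follows that $\langle T'(\nu)\chi_1,\chi_2\rangle$ and
$\langle T''(\nu)(\chi_1,\chi_2),\chi_3\rangle$ are symmetric in their
arguments of mass zero.

The following lemma is where the restriction on the degrees is needed.

\begin{lemma}\label{fourth}
Suppose that $U$ is the minimum of two independent, identically
distributed levels. Then the fourth derivative of $\G$ along any
segment of laws is non-positive.
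\end{lemma}
\textbf{Proof}. Only $\Psi$ contributes, and for $d=3$ the derivative
vanishes. Otherwise it is a positive multiple of the value of a site
with four inputs equal to the direction $\chi$, and $d'$ inputs of law
$\nu$. Here $d'$ is Poisson of mean $2\alpha$, or is the even number
$d-4$. In both cases the inputs can be split into two independent,
identically distributed halves, each containing two copies of $\chi$.

Give the halves their own spins $\sigma_1,\sigma_2$, with levels
$U_1,U_2$ such that $U=\min(U_1,U_2)$. Join them by the term
$\ln(1+\vartheta\sigma_1\sigma_2)$. As $\vartheta\uparrow1$ the later
spin is forced to equal the earlier one. The value of the joined
system therefore tends to that of the original site, plus
$(1-1/m_{\max(U_1,U_2)})\ln2$. This extra term disappears on
integration, since $\chi$ has mass zero.

By (\ref{compose}), the value of the joined system is the sum of the
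values of its halves and of a bond term between their outgoing
messages. The first two terms also disappear. The two outgoing
messages have the same signed law $\mu$. Reversing the couplings of a
half reverses its spin, so $q_r(\mu,\T)=0$ for odd $r$. By the
expansion (\ref{bond}) we are left with
$$
-\sum_{r\ \rm even}\frac{\vartheta^r}r\,\E_\T\,q_r(\mu,\T)^2\leq0\ .
\quad\Box
$$


\section{Absence of jumps in a delayed cavity equation}\label{jumps}

We want to read the levels as the times of an algorithm. A site then
needs one unit of time to pass on what it has received. Let
$\mathsf D$ {\sl delay} a message, replacing $\F_\ell$ by
$\F_{\ell-1}$ for $\ell<n$. Let $\mathsf A_u$ {\sl advance} it,
replacing $\F_\ell$ by $\F_{\min(\ell+u,n)}$. Both induce continuous
maps on laws.

Put $k=\lfloor n^{1/2}\rfloor$ and $K=\lfloor n^{3/4}\rfloor$. From
now on $U$ is the minimum of two independent uniform levels in
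$(n-4K,n-3K]$. By Lemma \ref{calculus}(b), the bound (\ref{replica})
remains true up to an error $CK/n$. For $0<\epsilon<1/2$, Schauder's
theorem gives a solution of
\begin{equation}\label{fixed}
\nu=(1-\epsilon)\,\mathsf DT\nu
+\frac\epsilon k\sum_{u=1}^k\mathsf A_u\nu\ .
\end{equation}
Its spin is almost surely determined at level $n-2K$. Indeed the
probability $p$ of the contrary satisfies $p\leq\epsilon p$.

The aim of this section is to prove that every step of such a message
is small. Below, $v$ and $w$ refer to $\nu$, and $o(1)$ refers to
$n\to\infty$ at fixed $\epsilon$. Constants $C$ do not depend on
$\epsilon$.

\begin{proposition}\label{nojump}
For all sufficiently large $n$, every solution of (\ref{fixed})
satisfies
$$
\max_{1\leq\ell\leq n-2K}m_\ell\,w(\ell-1,\ell)\leq C\sqrt\epsilon\ .
$$
\end{proposition}

The idea is that a jump would lead from one approximate critical point
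of $\G$ to another with a lower value. The advanced messages in
(\ref{fixed}) force the first point to be stable, and Lemma
\ref{fourth} then excludes such a descent.

Levels below $2K$ cause no difficulty, since there $m_\ell=o(1)$. Fix
$\ell_0\in[2K,n-2K]$. Call the levels $\ell_0-K\leq\ell<\ell_0+K$ the
{\sl window}, and put $h=2K/n$. To {\sl freeze} a filtration at $t$
means to replace $\F_\ell$ by $\F_t$ throughout the window.

For $|t-\ell_0|\leq2k$ let $y_t$ be the law obtained by freezing $\nu$
at $t$. An {\sl increment} is a difference $y_{t'}-y_t$ with
$t\leq t'$. Define $\bar T$ and $\bar\G$ as before, but with the
filtration of the site's own spin frozen at $\ell_0$. This replaces
$U$ by a non-decreasing function of $U$, so Lemma \ref{fourth} still
applies. Finally put
$$
(\cdot,\cdot)=h^{-1}\langle\cdot,\cdot\rangle\ ,\qquad
|\chi|=(\chi,\chi)^{1/2}\ ,\qquad L_\mu=\bar T'(\mu)\ .
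$$

\begin{lemma}\label{window}
Let $\chi,\zeta$ be increments, and let $\mu,\mu'$ be convex
combinations of the $y_t$. For each fixed $j\geq0$ the following
estimates hold, uniformly in these data, in $\ell_0$ and in $\nu$.
\begin{enumerate}
\item[(a)] $C^{-1}w(t,t')-o(1)\leq|y_{t'}-y_t|\leq Cv(t,t')+o(1)$.
\item[(b)] $|L_\mu^j\zeta|\leq C_j$ and
$(L_\mu^j\zeta,\chi)\geq-o(1)$.
\item[(c)] $|(\bar T''(\mu')(\chi,\chi),L_\mu^j\zeta)|\leq
C_j|\chi|^{3/2}$.
\item[(d)] For $|t-\ell_0|<k$, with an error $o(1)$ in $|\cdot|$,
\begin{equation}\label{evolution}
y_{t+1}=(1-\epsilon)\,\bar Ty_t
+\frac\epsilon k\sum_{u=1}^ky_{t+1+u}+o(1)\ .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appB}. The positivity in (b) comes from
that of a conditional mutual information. Since increments have
bounded norm, (\ref{evolution}) implies
\begin{equation}\label{step}
\bar Ty_t-y_t=y_{t+1}-y_t+e_t\ ,\qquad|e_t|\leq C\epsilon+o(1)\ .
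\end{equation}

\noindent
\textbf{Proof of Proposition \ref{nojump}}. Let $j\geq\epsilon^{-2}$
be a power of two. Let $\kappa<1/8$ be a small positive number, to be
chosen depending on $j$. By Lemma \ref{variation} and averaging over
$s$ and $s''$, there are levels
$$
s\in[\ell_0-k/2,\ell_0-k/4]\ ,\qquad s'=s+\lceil\kappa k\rceil\ ,
\qquad s''\in[\ell_0,\ell_0+k/2]
$$
such that $v(s,s')\leq C\kappa$, and $v(t,t+1)\leq C/k$ for
$t=s,s',s''$. Put
$$
\chi=y_{s'}-y_s\ ,\qquad\zeta=y_{s''}-y_{s'}\ ,\qquad L=L_{y_{s'}}\ .
$$
Then $|\chi|\leq C\kappa+o(1)$, and $|y_{t+1}-y_t|=o(1)$ at the three
chosen levels.

We first prove stability at $s'$. Subtracting (\ref{evolution}) at $s$
from (\ref{evolution}) at $s'$ gives
$$
\chi=(1-\epsilon)(\bar Ty_{s'}-\bar Ty_s)
+\frac\epsilon k\sum_{u=1}^{s'-s}(y_{s+1+k+u}-y_{s+1+u})+o(1)\ .
$$
Every interval $[s+1+u,s+1+k+u]$ contains $[s'+1,s'']$. So every term
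of the sum equals $\zeta$ plus two increments, up to $o(1)$. Take the
product with $L^i\zeta$, and use Lemma \ref{window}(b), Taylor's
formula with Lemma \ref{window}(c), and the symmetry of $L$. For
$p_i=(L^i\zeta,\chi)$ we find
$$
p_i\geq(1-\epsilon)p_{i+1}+\epsilon\kappa\,(L^i\zeta,\zeta)
-C_i\kappa^{3/2}-o(1)\ .
$$
Iterate over $i=0,\ldots,j$, and discard terms by Lemma
\ref{window}(b). Since $p_0\leq C\kappa+o(1)$,
$$
\epsilon\kappa(1-\epsilon)^j(L^j\zeta,\zeta)
\leq C\kappa+C_j\kappa^{3/2}+o(1)\ .
$$
Fix $\kappa$ so that $C_j\kappa^{1/2}\leq1$. For large $n$ we get
$(1-\epsilon)^j(L^j\zeta,\zeta)\leq C/\epsilon$. Repeated use of
$(L^i\zeta,\zeta)\leq|\zeta|\,(L^{2i}\zeta,\zeta)^{1/2}$ now yields
$$
(1-\epsilon)(L\zeta,\zeta)
\leq|\zeta|^{2-2/j}\Big(\frac C\epsilon\Big)^{1/j}
\leq|\zeta|^2+\frac C{\epsilon j}\ .
$$
Therefore
\begin{equation}\label{stable}
|\zeta|^2-(L\zeta,\zeta)\geq-C\epsilon\ .
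\end{equation}

Next let $g(u)=h^{-1}\bar\G(y_{s'}+u\zeta)$. By (\ref{gradient}) and
(\ref{step}), both $|g'(0)|$ and $|g'(1)|$ are at most $C\epsilon$ for
large $n$. By (\ref{stable}), $g''(0)\geq-C\epsilon$. Integration by
parts gives
$$
g(1)-g(0)=\frac23g'(0)+\frac13g'(1)+\frac16g''(0)
-\frac16\int_0^1u(1-u)^2g''''(u)\,du\ ,
$$
so Lemma \ref{fourth} implies
\begin{equation}\label{lower}
g(1)-g(0)\geq-C\epsilon\ .
\end{equation}

Finally we estimate the same difference along the path $y_t$. Divide
$[s',s'']$ into at most $C/\epsilon$ intervals, one of which is
$[\ell_0-1,\ell_0]$, such that each is a single step or has
$v\leq\epsilon$. To construct them, start from $t$, find the first
$t'$ with $v(t,t')>\epsilon$, and use $[t,t'-1]$ and $[t'-1,t']$. Do
this on both sides of $[\ell_0-1,\ell_0]$. Lemma \ref{variation}
bounds the number of intervals.

Consider one interval $[t,t']$, and put $\chi=y_{t'}-y_t$. By Lemma
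\ref{window}(b), the second derivative of $h^{-1}\bar\G$ along this
segment is at most $|\chi|^2+o(1)$. With (\ref{step}) this gives
$$
\frac{\bar\G(y_{t'})-\bar\G(y_t)}h
\leq-(y_{t+1}-y_t,\chi)+\frac12|\chi|^2+C\epsilon|\chi|+o(1)\ .
$$
For a single step the first two terms add up to $-\frac12|\chi|^2$.
For the other intervals the first term is at most $o(1)$, and the
second is at most $C\epsilon\,v(t,t')+o(1)$. Summing with Lemma
\ref{variation}, we obtain
$$
g(1)-g(0)\leq-\frac12|y_{\ell_0}-y_{\ell_0-1}|^2+C\epsilon+o(1)\ .
$$
Together with (\ref{lower}) and Lemma \ref{window}(a), this shows that
$w(\ell_0-1,\ell_0)\leq C\sqrt\epsilon$. $\Box$


\section{Local rules from the cavity equation}\label{rules}

In this section we prove Theorem \ref{local}. Fix a solution $\nu$ of
(\ref{fixed}). We write $\approx$ for equality up to an error that
vanishes when $n\to\infty$ and then $\epsilon\to0$. For laws, the
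error is measured in total variation.

At each time $\ell=0,\ldots,n$, the two ends of a bond will exchange
states of level $\ell$. A {\sl standard source}, on a bond with
coupling $J$, first emits $a_0$ with law $p_0=\nu$. At time
$\ell\geq1$, having received $a'_{\ell-1}$, it emits $a_\ell$ with law
\begin{equation}\label{source}
p_\ell(da_\ell)=
e^{m_\ell\{X(a_\ell,a'_{\ell-1})-X(a_{\ell-1},a'_{\ell-1})\}}\,
a_{\ell-1}(da_\ell)\ .
\end{equation}

For a bond of a site, let $a_\ell$ be the incoming states. Let
$b_\ell$ be the states of the outgoing message of law $T\nu$, formed
from the other bonds. Let $a'_\ell$ be the states of its delayed
version, of law $\mathsf DT\nu$. The state $a'_0$ is deterministic,
and $a'_\ell$ is known to the site at time $\ell-1$. We compare the
following laws.
\begin{itemize}
\item $\PP_b$ is the law of two messages of law $\nu$, tilted by
$\beta Jxx'$. The law $\hat\PP_b$ is that of two standard sources
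facing each other.
\item $\PP_s$ is the tilted law of a site. Under $\hat\PP_s$ the site
instead faces independent standard sources, and sends them the states
$a'_\ell$. At time $U$ it draws $\sigma$ from its $\PP_s$-conditional
law, given everything received so far.
\item $\PP_s^*$ and $\hat\PP_s^*$ are the corresponding laws of
$(J,a,a')$ on a marked bond of a site with $d_*$ further bonds.
\end{itemize}
Under $\PP_b$, the kernel (\ref{source}) is exactly the conditional
law of $a_\ell$ given the past. Let $I_\ell$ be the conditional mutual
information of $a_\ell$ and $a'_\ell$ given that past.

\begin{lemma}\label{consistent}
We have $\sum_\ell I_\ell/m_\ell\approx0$ and
$\hat\PP_s\approx\PP_s$. Moreover
$\hat\PP_s^*\approx\PP_s^*\approx\PP_b\approx\hat\PP_b$.
\end{lemma}
\textbf{Proof}. Steps after $n-2K$ are deterministic and contribute no
entropy. For the other steps, Lemma \ref{calculus}(d) and (\ref{bond})
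give $I_\ell\leq Cm_\ell^2w(\ell-1,\ell)^2$. By Proposition
\ref{nojump} and Lemma \ref{variation},
$$
\KL(\PP_b\|\hat\PP_b)=\sum_\ell I_\ell
\leq\sum_\ell\frac{I_\ell}{m_\ell}\leq C\sqrt\epsilon\ .
$$

By composition of tilts, the pair $(a,b)$ on a marked bond has the
product law $\nu\otimes T\nu$, tilted by $\beta Jx\sigma$. Given the
past and the rest of step $\ell$ at the site, the state $a_\ell$ thus
has law proportional to
$e^{m_\ell X(a_\ell,b_\ell)}a_{\ell-1}(da_\ell)$. By Lemma
\ref{calculus}(a),
\begin{equation}\label{shift}
X(a_\ell,b_\ell)=X(a_\ell,a'_{\ell+1})+O(1/n)\qquad(\ell\leq n-2)\ .
\end{equation}
Let $v'$ refer to the message $a'$. The tilt has bounded density. So
Lemma \ref{calculus}(c), (\ref{bond}) and Lemma \ref{variation} bound
the mean relative entropy of this conditional law with respect to
$p_\ell$ by
$$
Cm_\ell^2\,w(\ell-1,\ell)\,v'(\ell-1,\ell+1)+Cn^{-2}\ .
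$$
Relative entropy with respect to a product is at most the sum of the
conditional relative entropies of each coordinate given the others.
Conditioning on $\sigma$ as well can only increase these. Summing over
bonds and levels, we get
$\KL(\PP_s\|\hat\PP_s)\leq C\sqrt\epsilon+C/n$. The degree has the
same law under both measures, with finite variance, so also
$\hat\PP_s^*\approx\PP_s^*$.

On $\nu\otimes T\nu$, compare now the tilts computed with and without
delaying the second message. By (\ref{tilt}), (\ref{bond}) and
(\ref{shift}), their bounded log-densities differ in $L^1$ by at most
$$
\frac Cn+\frac Cn\sum_{\ell\leq n-2}v'(\ell,\ell+1)^{1/2}
\leq Cn^{-1/2}\ .
$$
By (\ref{fixed}), replacing $\mathsf DT\nu$ by $\nu$ changes the
tilted law by at most $\epsilon$, because tilts preserve level $0$.
Hence $\PP_s^*\approx\PP_b$. $\Box$

\medskip
A site that faces standard sources on its other $d_*$ bonds thus
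behaves almost like a standard source. This is not enough, since the
error could grow over the $n$ generations that influence a site. We
remove it exactly by placing a {\sl converter} at each end of each
bond, between the site and the outside. The converter sees only $J$,
the states passing through it, and its own seed.

\begin{lemma}\label{converter}
There is a converter with the following properties.
\begin{enumerate}
\item If the outside is a standard source, then the site faces a
standard source.
\item If the site faces independent standard sources on its other
$d_*$ bonds, then the outside faces a standard source. Here we average
over $d_*$, the other couplings and the seeds.
\item If both hypotheses hold, then with probability $\approx1$ all
states pass unchanged.
\end{enumerate}
\end{lemma}
\textbf{Proof}. Under the second hypothesis, let $r_\ell$ be the
conditional law of the site's next emission, given the earlier states
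on the bond. Let $p_\ell$ be the law that a standard source would use
in its place. We identify both with their densities with respect to
$r_\ell+p_\ell$. Choose $\tau\in(0,1)$ with $\tau\approx0$ and
$\|\hat\PP_s^*-\hat\PP_b\|_{\rm TV}\leq\tau^2$.

The converter starts {\sl open} with probability $\rho_{-1}=1-\tau$.
While open, it forwards the site's proposal $y$ at time $\ell$ with
probability
$$
\min\Big\{1,\frac{p_\ell(y)}{\rho_{\ell-1}r_\ell(y)}\Big\}\ ,
$$
and otherwise it closes for good. When it closes, or is already
closed, it emits a state from the normalization of
$(p_\ell-\rho_{\ell-1}r_\ell)_+$. All kernels here are evaluated on
the history seen by the outside. After emitting $y$ it sets
$\rho_\ell=\min\{1,\rho_{\ell-1}r_\ell(y)/p_\ell(y)\}$.

By induction, $\rho_\ell$ is the conditional probability that the
converter is open, given that history. Its emission therefore has law
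$$
\min\{\rho_{\ell-1}r_\ell,p_\ell\}+(p_\ell-\rho_{\ell-1}r_\ell)_+
=p_\ell\ .
$$
This proves the second property.

The state arriving at time $\ell$ is passed to the site if the
converter was open after time $\ell-1$. Otherwise the converter
supplies that state itself, drawing it from (\ref{source}) with the
history seen by the site. This gives the first property.

Under both hypotheses, the history seen by the site has law
$\hat\PP_s^*$. Its likelihood ratio with respect to $\hat\PP_b$ up to
time $\ell$ is $\prod_{i\leq\ell}r_i/p_i$. Let $E$ be the event that
this ratio ever exceeds $1/(1-\tau)$. Stopping at the first such time
gives $\hat\PP_b(E)\leq(1-\tau)\hat\PP_s^*(E)$, and hence
$\hat\PP_s^*(E)\leq\tau$. Outside $E$, a converter that starts open
never closes. So the third property fails with probability at most
$2\tau$. $\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{local}}. Run the sites and converters on
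the limiting tree. Each subtree behind a bond acts as a standard
source. This follows from Lemma \ref{converter} by induction on time,
since its emissions up to time $\ell$ involve those of its own
independent subtrees only up to time $\ell-1$. Consequently the root
has law $\hat\PP_s$, and the states crossing a bond have law
$\hat\PP_b$. With probability $\approx1$, the last two of these states
are the actual spins at the ends of the bond.

Let $\mathsf h$ be the entropy of the coin with which a site draws its
spin. By Lemma \ref{consistent}, the procedure has the value
\begin{equation}\label{value}
\mathcal V=\E\,\mathsf h+\alpha\beta\,\E J\sigma_i\sigma_j
\approx\E_s\mathsf h+\alpha\beta\,\E_bJxx'\ .
\end{equation}

To compare this with $\mathcal P(\nu)$, put
$$
\Lambda=\sum_{\ell=1}^n
\big\{X(a_\ell,a'_{\ell-1})-X(a_{\ell-1},a'_{\ell-1})\big\}\ .
$$
For the bond, (\ref{entropy}) and (\ref{source}) give
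$$
[\beta Jxx']=\E_b(\beta Jxx'-2\Lambda)
-\sum_\ell\frac{I_\ell}{m_\ell}\ .
$$
For the site, split $\mathcal K_\ell$ into the relative entropy of the
incoming states and that of $\sigma$ given them. The first part is at
least the mean log-density of the product of the kernels
(\ref{source}). The second is $\E_s1_{U=\ell}(\ln2-\mathsf h)$. Since
$m_\ell\leq1$, we get
$$
\ln2+\Psi(\nu)\leq\E_s\mathsf h
+2\alpha\,\E_s^*(\beta Jxx'-\Lambda)\ .
$$
For independent messages, the sequence
$X(a_0,a'_0),X(a_1,a'_0),X(a_1,a'_1),\ldots$ is a bounded
supermartingale, and $\Lambda$ is the sum of every second increment.
Its second moment is therefore bounded, see Appendix \ref{appA}. This
remains true under $\PP_b$ and $\PP_s^*$, whose densities are bounded.
By Lemma \ref{consistent} we may thus replace $\E_s^*$ by $\E_b$. The
terms in $\Lambda$ cancel, and (\ref{value}) shows that
$\mathcal P(\nu)\leq\mathcal V+\varepsilon/4$ for small $\epsilon$ and
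large $n$. By (\ref{replica}), for large $n$,
$$
\limsup_{N\to\infty}\frac1N\E\ln Z\leq\mathcal V+\frac\varepsilon2\ .
$$

The procedure lasts $n+1$ rounds, so it is a local rule. On balls that
are not trees we use a fair coin. Its bias function can be
approximated in probability, on the tree, by that of a finite rule.
Coupling the two rules with the same coins, and inducting over the $n$
times, shows that the values converge. So some finite rule has value
at least $\mathcal V-\varepsilon/4$.

Finally, the entropy of $\pi=\pi_{J,\xi}$ is the expected sum of the
entropies $\mathsf h_i$ of its coins. Hence
$$
\KL(\pi\|\omega_J)=\ln Z-\pi\Big(\sum_i\mathsf h_i-\beta H\Big)\ .
$$
Average over $J,\xi$ and divide by $N$. By local convergence, the
subtracted term tends in probability to the value of the rule. The
first term concentrates around its mean, since changing one bond
changes $\ln Z$ by a bounded amount. The theorem follows. $\Box$


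\section{Conclusion and outlook}

For the zero field Gaussian models considered here, exact optimization
and Gibbs sampling take subexponential time throughout the spin glass
phase. The multi-overlap expansion excludes jumps from a solution of
the cavity equation, which allows a local rule to follow it.
Resampling a small part of the disorder then spreads the output of
this rule over the equilibrium states.

The proof has several limits. Theorem \ref{main} uses the
log-concavity of the Gaussian law, and we do not obtain it for
$J=\pm1$. The splitting in Lemma \ref{fourth} does not cover odd
degrees $d\geq5$. The algorithm finds the minimum but does not certify
it. Its finite table of rules depends on $\delta$ and on the
parameters of the model, and is shown to exist without being computed.
In particular we obtain no bound of the form $e^{N^c}$ with $c<1$.
Whether such a bound holds, and whether discrete couplings behave in
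the same way, are the natural next questions.


\appendix

\section{Formulas for the hierarchical averages}\label{appA}

For $|Y|\leq D$ let $c(m)=\ln\E e^{mY}$, and put
\begin{equation}\label{Gamma}
\Gamma(m)=\frac{c(m)}m=\int_0^1c'(um)\,du\ .
\end{equation}
Then $0\leq\Gamma'\leq D^2/2$ and $|\Gamma''|\leq CD^3$. For
$0\leq m\leq2$ we also have $\Gamma'(m)\leq C_D\Var\,Y$. The number
$m^2\Gamma'(m)$ is the relative entropy of the measure reweighted by
$e^{mY}$.

A supermartingale $Y_\ell$ bounded by $D$ satisfies
$$
\E(Y_\ell-Y_{\ell-1})^2\leq\E Y_\ell^2-\E Y_{\ell-1}^2
+2D\,\E(Y_{\ell-1}-Y_\ell)\ .
$$
The sum over $\ell$ is at most $5D^2$. Hence both parts of its Doob
decomposition have second moments at most $CD^2$. So does the sum of
any fixed subset of its increments.

\medskip\noindent
\textbf{Proof of Lemma \ref{calculus}}. (a) Enlarging one
$\sigma$-field moves some randomness to a smaller parameter, and so
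lowers $[X]$. Let $F(t)$ be the value for $\F$ with parameters
$m_\ell+t$, where level $0$ is integrated with parameter $t$. The
value for $\F'$ then lies between $F(0)$ and $F(u/n)$. For
$0\leq t\leq1$ the tilts have bounded densities, so
$$
F'(t)\leq C_D\sum_\ell\E\,\Var(X_\ell|\F_{\ell-1})\ .
$$
The sum is bounded because $X_\ell$ is a bounded supermartingale.

(b) Let the filtrations differ for $\ell_-\leq\ell<\ell_+$. Both
values of $X_{\ell_--1}$ lie between $\Gamma(m_{\ell_-})$ and
$\Gamma(m_{\ell_+})$, computed for $X_{\ell_+}$ given
$\F_{\ell_--1}$. They therefore differ by at most $D^2u/(2n)$, and
this bound passes to all lower levels. Formula (\ref{tilt}) gives the
bound on $\ln W$.

(c) With $f=\ln(dQ/dQ')$ we have
$\KL(Q\|Q')=\int_0^1u\,\Var_uf\,du$, where the variance is taken under
$Q'$ reweighted by $e^{uf}$. Variances under measures with bounded
density ratios are comparable.

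(d) The mutual information is at most the relative entropy with
respect to any product measure. Choose the product reweighted by
$e^{m(Y-\tilde Y)}$, and (c) gives the upper bound. For the lower
bound apply (c) to the product of the marginals. The log-density ratio
is then $m\tilde Y$ plus functions of one coordinate, and these are
orthogonal to $\tilde Y$. $\Box$

\medskip\noindent
\textbf{Proof of Lemma \ref{variation}}. Fix $r$ and $\T$. At level
$t$, group together the replicas that share step $t+1$. Then $\Phi_t$
is a product of at most $r$ factors, one for each group. The grouping
changes at most $r-1$ times. While it does not change, each factor is
a martingale bounded by one. Intervals inside one such stretch
therefore contribute at most $r^2$ to
$\sum_i\E(\Phi_{t'_i}-\Phi_{t_i})^2$. At most $r-1$ other intervals
remain, and each contributes at most $4$. The total is at most
$r^3+4r$, which is summable against $\bar\theta^r/r$.

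Since $|B_J(\phi,\phi')|\leq\|\phi\|\,\|\phi'\|$, we have
$w\leq\E\|\Delta\|^2\leq v$. Finally, $\E B_J(\Delta,\phi)^2$ is an
inner product of the kernels $\E\,\Delta\otimes\Delta$ and
$\E\,\phi\otimes\phi$, with the non-negative weights
$\E(-\theta)^{r+r'}/(rr')$. These kernels have norms $w$ and at most
$\E\|\phi\|^2$, respectively. $\Box$


\section{Formulas for the frozen window}\label{appB}

\textbf{Proof of Lemma \ref{window}}. Put $\ell_\pm=\ell_0\pm K$ and
$m=m_{\ell_+}$. Consider a finite tree of sites with independent
messages at its leaves, and let $X$ be the sum of its bond terms. All
errors below are polynomial in the number of bonds, so they can be
averaged over the degrees.

Let $F(\mathcal H)$ be the value $[X]$ when the filtration equals
$\mathcal H$ in the window and is fixed elsewhere. Write $F^\flat$ and
$\PP^\flat$ for the value and the tilt when
$\mathcal H=\F_{\ell_--1}$. We have $X_{\ell_--1}=\Gamma(m-h)$, where
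(\ref{Gamma}) is computed, given $\F_{\ell_--1}$, for
$$
Y=\frac1m\ln\E\big(e^{mX_{\ell_+}}\,|\,\mathcal H\big)\ .
$$
The number $\Gamma(m)$ does not depend on $\mathcal H$. Expand around
$m$, and carry the correction through the lower levels by
(\ref{compose}), using $\E V\leq[V]\leq\E\ln\E(e^V|\F_0)$. We obtain
\begin{equation}\label{expand}
F(\mathcal H)=F^\flat-\frac h{m^2}\,\mathcal K(\mathcal H)+O(h^2)\ .
\end{equation}
Here $\mathcal K(\mathcal H)$ is the mean relative entropy of
$\PP^\flat$ on $\mathcal H$, given $\F_{\ell_--1}$, with respect to
the untilted law.

Let $\mathcal U$ and $\mathcal U'$ be further information on two
different messages. Before tilting, they are independent given
$\mathcal H$. So (\ref{expand}) and the chain rule give
\begin{multline}\label{mixed}
F(\mathcal H\vee\mathcal U)+F(\mathcal H\vee\mathcal U')
-F(\mathcal H\vee\mathcal U\vee\mathcal U')-F(\mathcal H)\\
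=\frac h{m^2}\,I^\flat(\mathcal U;\mathcal U'\,|\,\mathcal H)
+O(h^2)\ ,
\end{multline}
where $I^\flat$ is the conditional mutual information under
$\PP^\flat$.

(a) For a single bond, with both messages frozen at $t$ or $t'$, the
left side of (\ref{mixed}) is $h|y_{t'}-y_t|^2$. Given level $t$, the
law $\PP^\flat$ at level $t'$ is a product reweighted by $e^{mY}$,
where $Y=X(a_{t'},a'_{t'})+O(h)$. By (\ref{bond}),
$\tilde Y=-B_J(\Delta,\Delta')+O(h)$. The claim follows from Lemma
\ref{calculus}(d), the bounds on the density of $\PP^\flat$, and
$w\leq v$.

(b) The measure $L_\mu^j\zeta$ is obtained by feeding $\zeta$ into a
path of $j$ sites, whose other inputs have law $\mu$. Attach $\chi$ at
the far end. By (\ref{compose}), and since $\chi$ has mass zero,
$\langle L_\mu^j\zeta,\chi\rangle$ is a positive combination of
expressions (\ref{mixed}). It is therefore at least $-C_jh^2$.

For the norm, consider two messages produced by the same tree under
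filtrations that differ only in the window. Their squared distance in
the form (\ref{form}) is a mixed difference of four values of the
doubled tree. It is $O(h)$ by Lemma \ref{calculus}(b). So their
distance in $|\cdot|$ is bounded, and $L_\mu^j\zeta$ is a combination
of such differences with bounded total weight.

(c) The operator $R=\bar T''(\mu')(L_\mu^j\zeta,\cdot)$ is symmetric,
and the quantity to be bounded is $(R\chi,\chi)$. Two applications of
the Cauchy-Schwarz inequality give
$$
|(R\chi,\chi)|\leq|\chi|\,|R\chi|\leq|\chi|^{3/2}|R^2\chi|^{1/2}\ .
$$
The argument for the norm in (b) shows that $|R^2\chi|\leq C_j$.

(d) Freeze both sides of (\ref{fixed}) at $t+1$. The filtration of
$y_{t+1+u}$ is a delay, by at most $u$ levels, of that of the frozen
$\mathsf A_u\nu$. Their squared distance in the form (\ref{form}) is a
mixed difference of bond terms. By Lemma \ref{calculus}(a) it is
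$O(k/n)=o(h)$. In the same way, $\mathsf DT\nu$ frozen at $t+1$ may be
replaced by $T\nu$ frozen at $t$.

This last message differs from $\bar Ty_t$ in two respects. First, its
tilt is computed before freezing. By Lemma \ref{calculus}(b) this
changes the density by a factor $e^{O(h)}$. The $r$ replicas can be
drawn one after another, each conditionally on a $\sigma$-field of an
earlier one. Hence $q_r$ changes by $O(rh)$, and the error in
$|\cdot|$ is $O(\sqrt h)$. Second, its own spin is frozen at $t$
instead of $\ell_0$. This matters only when $U$ lies between these two
levels, which has probability $O(k/K)$. On that event the distance in
$|\cdot|$ is bounded, as in (b). Both errors are $o(1)$. $\Box$


\end{document}
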